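# Sharp Dimension and Hölder Thresholds for Weakening Convexity in the Nonsmooth Discrete Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the convexity assumption can be weakened in the subdifferential discrete maximum principle of Mordukhovich and Shvartsman for systems with delays. In place of convexity near the optimal trajectory, we assume that along this trajectory the control set is mapped one-to-one onto a convex set of velocities. For analytic systems with semianalytic control sets, the principle then holds for every lower semicontinuous cost in state dimension at most four, whatever the delay. It fails for a cubic system in dimension five. At the process in question it holds for all Hölder costs with exponent greater than 2/3 and fails for a semialgebraic cost with exponent 2/3. This is a case of a sharp condition $\alpha+\beta>1$ on the Hölder exponents of the cost and of the state Jacobian as a function of the velocity. For systems merely continuous in the control, the largest admissible dimension is three.

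**Key words and phrases.** Optimal control, discrete-time systems, time delays, maximum principle, non-Lipschitzian costs, basic normal cone, counterexamples.

## 1 Introduction

This paper concerns the limits of validity of the maximum principle for the following problem (P):

$$\text{minimize }\ \varphi(x(t_1)) \tag{1.1}$$

subject to

$$x(t+h)=x(t)+hf(t,x(t),x(t-\tau),u(t)),\qquad x(t_0)=x_0\in\mathbb R^n, \tag{1.2}$$

$$u(t)\in U,\qquad t\in T:=\{t_0,t_0+h,\dots,t_1-h\}. \tag{1.3}$$

Here $U\subset\mathbb R^m$ is compact, the delay $\tau$ is a positive integer multiple of $h$, and the states before $t_0$ are prescribed. Let $\{\bar x(\cdot),\bar u(\cdot)\}$ be an optimal process. Write $\xi=(x,y)$ for the two state arguments of $f$, and put $\bar\xi(t):=(\bar x(t),\bar x(t-\tau))$ and $\bar x:=\bar x(t_1)$.

We assume throughout that $f(t,\cdot,\cdot)$ and its Jacobian $f_\xi(t,\cdot,\cdot)$ are continuous on $B_t\times U$ for some closed ball $B_t$ centered at $\bar\xi(t)$. The cost $\varphi\colon\mathbb R^n\to(-\infty,\infty]$ is lower semicontinuous and finite at $\bar x$.

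Mordukhovich and Shvartsman [8] proved two forms of the discrete maximum principle for (P). The *superdifferential form* [8, Theorem 3.1] extends a result of Gabasov and Kirillova [4] to costs that have a Fréchet supergradient at $\bar x$. Its maximum condition is global as soon as the velocity sets $f(t,\bar\xi(t),U)$ are convex *along* the optimal trajectory. The *subdifferential form* [8, Theorem 4.1] covers all lower semicontinuous costs, and hence all closed endpoint constraints. However, it requires $f(t,\xi,U)$ to be convex for all $\xi$ *around* $\bar\xi(t)$, an assumption of the type used by Halkin [5]. Results derived from differentiability in the control, such as those of [6], give a variational inequality, and need further assumptions to produce a maximum condition.

We ask whether the second form holds under the convexity assumption of the first. An elementary obstruction appears when two controls produce the same velocity but different Jacobians (Example 4.5). We exclude it by the following hypothesis.

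**(C)** For every $t\in T$, the mapping $u\mapsto f(t,\bar\xi(t),u)$ is one-to-one on $U$ and has a convex image.

Under (C) the answer depends on the dimension. For analytic systems with semianalytic $U$, the subdifferential form holds for all lower semicontinuous costs if $n\le4$. It fails for $n=5$, for the two-step system whose endpoints are

$$(s,\ |u|^2u,\ su)\in\mathbb R\times\mathbb C\times\mathbb C,\qquad |s|\le1,\quad |u|\le1 .$$

Without additional regularity in $u$, the principle holds for $n\le3$ and can fail for $n=4$. These thresholds do not depend on the delay, although the usual elimination of the delay increases the dimension.

In every dimension, (C) suffices for Lipschitzian costs. It also suffices for $\alpha$-Hölder costs if the Jacobian is a $\beta$-Hölder function of the velocity and $\alpha+\beta>1$. For each pair of positive exponents with $\alpha+\beta\le1$ we give a counterexample in dimension five.

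The closest earlier result is due to Bressan [1]. Answering a question of Sussmann, he constructed two closed sets in $\mathbb R^4$ that meet only at the origin, although a Boltyanskii cone to one is strongly transversal to the Clarke tangent cone to the other. Sussmann [10] deduced that Clarke and basic normals cannot be used in certain non-Lipschitzian versions of the Pontryagin maximum principle. Our two main examples are instances of Bressan's phenomenon. What we add is that it occurs for polynomial discrete systems and semialgebraic costs, that under (C) it cannot occur for analytic discrete systems in his dimension, and that it has an exact Hölder threshold.

Section 2 contains an estimate for the endpoint mapping and a correction lemma. Section 3 proves the positive results, and Section 4 constructs the examples.

We write $B(x,r)$ for a closed ball, $\operatorname{ri}$ for the relative interior, and $e_1,e_2$ for the first two coordinate vectors. The dual of a cone $D$ is $D^*:=\{x^*\mid\langle x^*,k\rangle\ge0\text{ for all }k\in D\}$. The letter $C$ denotes constants that may change from line to line.

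## 2 Tools of Variational Analysis

For a closed set $\Omega$ and $x\in\Omega$, the cone $\widehat N(x;\Omega)$ of *Fréchet normals* consists of those $x^*$ for which $\langle x^*,x'-x\rangle\le o(|x'-x|)$ as $x'\to x$ in $\Omega$. If $x$ is a nearest point of $\Omega$ to $P$, then $P-x\in\widehat N(x;\Omega)$. The *basic normal cone* $N(x;\Omega)$ is the set of limits of Fréchet normals at points of $\Omega$ tending to $x$. It is closed, and its closed convex hull is the Clarke normal cone; see [7, 9].

Given $x^*\in\mathbb R^n$, define the adjoint trajectory by

$$p(t)=p(t+h)+hf_x(t)^*p(t+h)+hf_y(t+\tau)^*p(t+\tau+h),\qquad t\in T, \tag{2.1}$$

$$p(t_1)=-x^*,\qquad p(t)=0\ \text{ for }t>t_1. \tag{2.2}$$

The derivatives are evaluated along the optimal process, and the last term of (2.1) is absent if $t+\tau\notin T$. The maximum condition is

$$\langle p(t+h),f(t,\bar\xi(t),\bar u(t))\rangle=\max_{u\in U}\langle p(t+h),f(t,\bar\xi(t),u)\rangle,\qquad t\in T. \tag{2.3}$$

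We say that *the maximum principle holds* if (2.1)–(2.3) are satisfied for some

$$0\ne(x^*,-\lambda)\in N\big((\bar x,\varphi(\bar x));\operatorname{epi}\varphi\big). \tag{2.4}$$

This is the conclusion of [8, Theorem 4.1(i)]. For locally Lipschitzian $\varphi$ one can normalize $\lambda=1$, and then $x^*$ is a basic subgradient, as in [8, Theorem 4.1(ii)].

From now on we translate coordinates so that $\bar x=0$ and $\varphi(0)=0$. We put $E:=\operatorname{epi}\varphi$.

Under (C), the sets

$$V_t:=f(t,\bar\xi(t),U)-f(t,\bar\xi(t),\bar u(t))$$

are compact and convex and contain $0$. The control $u_t(w)$ that produces the increment $w\in V_t$ depends continuously on $w$. So does

$$J_t(w):=f_\xi(t,\cdot,u_t(w)),$$

regarded as a matrix function on $B_t$ with the supremum norm. For small $v=(v_t)\in V:=\prod_{t\in T}V_t$, let $F(v)$ be the endpoint generated by the control $u_t(v_t)$. Optimality gives

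$$\varphi(F(v))\ge0. \tag{2.5}$$

Define a linear mapping $A$ by $Av:=z(t_1)$, where

$$z(t+h)=z(t)+h\big[f_x(t)z(t)+f_y(t)z(t-\tau)+v_t\big],\qquad z(t)=0\ \text{ for }t\le t_0. \tag{2.6}$$

Let $K$ be the convex cone generated by $AV$, and let $L:=\operatorname{span}K$. We call $d:=\dim L$ the *rank* of the process. Summation by parts in (2.1) and (2.6) gives

$$-\langle x^*,Av\rangle=h\sum_{t\in T}\langle p(t+h),v_t\rangle .$$

Hence

$$\text{(2.3) holds if and only if }x^*\in K^*. \tag{2.7}$$

**Lemma 2.1** *Assume* (C) *and put $R(v):=F(v)-Av$. There is a function $\omega(r)\to0$ as $r\downarrow0$ such that, for small $r$ and all $v,v'\in V\cap B(0,r)$,*

$$|R(v)-R(v')|\le\omega(r)|v-v'|+C\sum_{t\in T}\Big(\sum_{s<t}|v_s|\Big)\|J_t(v_t)-J_t(v'_t)\|. \tag{2.8}$$

*In particular, $R$ is continuous near $0$ and $R(v)=o(|v|)$.*

**Proof.** Let $\xi(t),u(t)$ and $\xi'(t),u'(t)$ correspond to $v$ and $v'$. Since $f_\xi$ is bounded, induction on $t$ gives $|\xi(t)-\bar\xi(t)|\le C\sum_{s<t}|v_s|$, and likewise for $\xi'$. Define $\eta_t$ by

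$$f(t,\xi(t),u(t))-f(t,\xi'(t),u'(t))=f_\xi(t)(\xi(t)-\xi'(t))+v_t-v_t'+\eta_t .$$

Apply the mean value inequality to $f(t,\cdot,u(t))-f(t,\cdot,u'(t))$ between $\bar\xi(t)$ and $\xi(t)$, and to $f(t,\cdot,u'(t))$ between $\xi'(t)$ and $\xi(t)$. This gives

$$|\eta_t|\le|\xi(t)-\bar\xi(t)|\,\|J_t(v_t)-J_t(v_t')\|+\omega_0(r)|\xi(t)-\xi'(t)|,$$

where $\omega_0(r)\to0$.

The difference of the two trajectories solves (2.6) with input $v-v'+\eta$. Therefore $R(v)-R(v')=A\eta$ and $|\xi(t)-\xi'(t)|\le C(|v-v'|+|\eta|)$. Summing the estimates for $\eta_t$ and absorbing the term $C\omega_0(r)|\eta|$ proves (2.8). The last assertion follows from the continuity of $J_t$ and from $R(0)=0$. □

The next lemma is a version of the standard dual criterion for metric regularity, followed by the Lyusternik–Graves iteration; see [7]. We include a short proof by metric approximation.

**Lemma 2.2** *Let $D\subset\mathbb R^n$ be a closed convex cone such that no nonzero $(x^*,-\lambda)\in N(0;E)$ has $x^*\in D^*$. Then there are $\kappa\ge1$ and $\delta>0$ with the following properties for all $k\in D$ and $|\mu|\le\delta$.*

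(i) *If $|k|\le\delta$ and $e\in B(0,\delta)$, there is $k'\in D$ with*

$$\varphi(k'+e)\le\mu,\qquad |k'-k|\le\kappa\operatorname{dist}((k+e,\mu);E).$$

(ii) *Let $|k|+\varrho\le\delta$, and let $e\colon D\cap B(k,\varrho)\to B(0,\delta)$ have Lipschitz constant at most $1/(2\kappa)$. If $\Delta:=\operatorname{dist}((k+e(k),\mu);E)\le\varrho/(2\kappa)$, there is $k'\in D$ with*

$$\varphi(k'+e(k'))\le\mu,\qquad |k'-k|\le2\kappa\Delta .$$

**Proof.** Suppose that for every positive integer $j$ assertion (i) fails with $\kappa=j$ and $\delta=j^{-2}$, at some $(k_j,e^j,\mu_j)$. Let $k_j'$ minimize

$$k'\mapsto\operatorname{dist}((k'+e^j,\mu_j);E)+|k'-k_j|/j$$

over $D$. Comparison with $k_j$ gives

$$|k_j'-k_j|\le j\operatorname{dist}((k_j+e^j,\mu_j);E)\le3/j.$$

Hence the points $P_j:=(k_j'+e^j,\mu_j)$ lie outside $E$ and tend to $0$.

Let $\pi_j$ be a nearest point of $E$ to $P_j$, and put $(x_j^*,-\lambda_j):=(P_j-\pi_j)/|P_j-\pi_j|$. For $c\in D$, comparing $k_j'$ with $k_j'+sc$ as $s\downarrow0$ gives $\langle x_j^*,c\rangle\ge-|c|/j$. A cluster point of these unit normals contradicts the assumption. This proves (i).

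For (ii), put $k_0:=k$ and obtain $k_{i+1}$ by applying (i) to $k_i$ and the vector $e(k_i)$. Then $|k_1-k_0|\le\kappa\Delta$. Since $(k_{i+1}+e(k_i),\mu)\in E$,

$$|k_{i+2}-k_{i+1}|\le\kappa|e(k_{i+1})-e(k_i)|\le\tfrac12|k_{i+1}-k_i|.$$

The sequence stays in $B(k,2\kappa\Delta)$ and converges to the required point. □

## 3 The Discrete Maximum Principle under Weakened Convexity

We use two conditions on the dependence of the Jacobian on the velocity.

**(BV)** For all $t\in T$ and $w\in V_t$, the curve $s\mapsto J_t(sw)$ has bounded variation on some interval $[0,s_0]$ with $s_0>0$.

**(H$_\beta$)** Each $J_t$ is Hölder continuous with exponent $\beta$ on a neighborhood of $0$ in $V_t$.

The main assertions of the next theorem are (b) and (d). Assertions (a) and (c) use only the correction lemma and the classical application of Brouwer's theorem, as in [5].

**Theorem 3.1** *Let an optimal process for (P) satisfy* (C) *and have rank $d$. Then the maximum principle* (2.1)–(2.4) *holds in each of the following cases:*

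(a) *$d\le1$ or $d\ge n-1$;*

(b) *$d=2$ and* (BV) *holds;*

(c) *$\varphi$ is Lipschitz continuous around $\bar x$;*

(d) *$\varphi$ is $\alpha$-Hölder continuous around $\bar x$ and* (H$_\beta$) *holds, where $\alpha,\beta\in(0,1)$ and $\alpha+\beta>1$.*

**Proof.** Suppose that the maximum principle fails. By (2.7), Lemma 2.2 applies to $\operatorname{cl}K$, and hence also to $L$. We use common constants $\kappa,\delta$ for these two cones and for the cone $D$ constructed below. If $d=0$, Lemma 2.2(i) gives $\varphi(0)<0$, which is false. Let $d\ge1$. In each case we find an endpoint that violates (2.5).

*Step 1. Single needle variations for $d\le2$.* Call $w\in V$ a *needle* if it has exactly one nonzero component. The vectors $Aw$, with $w$ a needle, generate $K$. Thus for every unit vector $(x^*,-\lambda)\in N(0;E)$ some needle satisfies $\langle x^*,Aw\rangle<0$. By compactness, finitely many needles $w_i$ serve all these unit vectors.

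We may assume that the vectors $k_i:=Aw_i$ are nonzero, lie on distinct rays, and span $L$. Lemma 2.2 applies to the closed convex cone $D$ that they generate.

If $d=1$, define $e(ak_i):=R(aw_i)$ for small $a\ge0$. If $d=2$, the rays divide $D$ into finitely many sectors of angle less than $\pi$. On the sector spanned by $k_i$ and $k_j$ define

$$e(ak_i+bk_j):=R(aw_i)+R(bw_j)\qquad\text{for small }a,b\ge0.$$

These definitions agree on common rays. Along a single needle the sum in (2.8) vanishes. Since $D$ is convex, the Lipschitz constant of $e$ on $D\cap B(0,\varrho)$ therefore tends to zero with $\varrho$.

Apply Lemma 2.2(ii) at the origin with $\mu=-\varepsilon$. For every small $\varepsilon>0$ we obtain $k\in D$ with

$$\varphi(k+e(k))\le-\varepsilon,\qquad 0<|k|\le2\kappa\varepsilon. \tag{3.1}$$

If $d=1$, then $k+e(k)$ is an endpoint $F(aw_i)$, contradicting (2.5).

*Step 2. Case* (b). The point $k+e(k)$ ignores the interaction of two needles, so it need not be an endpoint. We introduce this interaction gradually.

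Write $k=a_0k_1+b_0k_2$ in its sector, numbering the needles so that $w_1$ acts no later than $w_2$. Put $r:=4(a_0+b_0)$, so that $0<r=O(\varepsilon)$. Let $t$ be the time at which $w_2$ acts, and let $\ell(s)$ be the variation of $s'\mapsto J_t(s'(w_2)_t)$ on $[0,s]$. This curve is continuous, so (BV) implies that $\ell$ is finite and continuous near $0$, with $\ell(0)=0$.

For $a,b,a',b'\in[0,r]$, estimate (2.8) becomes

$$|R(aw_1+bw_2)-R(a'w_1+b'w_2)|\le o(1)\big(|a-a'|+|b-b'|\big)+Ca|\ell(b)-\ell(b')| \tag{3.2}$$

as $r\downarrow0$. The last term is not needed if the two needles act at the same time. All estimates are uniform over the finitely many sectors.

For $a,b,\sigma\in[0,r]$ put

$$e_\sigma(a,b):=R(aw_1+\sigma w_2)+R(bw_2)-R(\sigma w_2),$$

$$\Phi_\sigma(a,b):=ak_1+bk_2+e_\sigma(a,b).$$

Then $\Phi_0(a_0,b_0)=k+e(k)$, and

$$\Phi_\sigma(a,b)=F(aw_1+bw_2)\qquad\text{if }a=0\text{ or }b=\sigma. \tag{3.3}$$

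By (3.2), there is $\eta=\eta(r)\to0$ such that

$$|e_\sigma(a,b)-e_{\sigma'}(a',b')|\le\eta\big(|a-a'|+|b-b'|\big)+|\gamma(\sigma)-\gamma(\sigma')|, \tag{3.4}$$

where $\gamma(\sigma):=\eta\sigma+Cr\ell(\sigma)$. The function $\gamma$ is continuous and nondecreasing, with $\gamma(0)=0$ and $\gamma(r)=o(r)$.

Fix $M$, independent of $\varepsilon$, such that $2\kappa(|a|+|b|)\le M|ak_1+bk_2|$ for all real $a,b$. Take $\varepsilon$ so small that $M\eta\le1$, that $M\gamma(r)\le r/4$, and that $\varepsilon$, $|ak_1+bk_2|$ and $|e_\sigma(a,b)|$ are less than $\delta$ for all $a,b,\sigma\in[0,r]$. As a function of $ak_1+bk_2$, each $e_\sigma$ then has Lipschitz constant at most $1/(2\kappa)$.

Consider the triples $(a,b,\sigma)\in[0,r]^3$ satisfying

$$\sigma\le b,\qquad\varphi(\Phi_\sigma(a,b))\le-\varepsilon,\qquad|a-a_0|+|b-b_0|\le M\gamma(\sigma). \tag{3.5}$$

They form a compact set, which contains $(a_0,b_0,0)$ by (3.1). Each of them satisfies $a+b\le r/2$. Choose one with the largest $\sigma$.

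Suppose that $a>0$ and $b>\sigma$. Then $(a,b)$ is interior to $[0,r]^2$. For $\sigma'>\sigma$, (3.4) gives

$$\operatorname{dist}\big((\Phi_{\sigma'}(a,b),-\varepsilon);E\big)\le\gamma(\sigma')-\gamma(\sigma).$$

If $\sigma'$ is close to $\sigma$, Lemma 2.2(ii) applies to the cone $L$, the mapping $e_{\sigma'}$, and a small fixed ball about $ak_1+bk_2$. It yields $(a',b')$ with

$$\varphi(\Phi_{\sigma'}(a',b'))\le-\varepsilon,\qquad|a'-a|+|b'-b|\le M(\gamma(\sigma')-\gamma(\sigma)).$$

By continuity of $\gamma$, we still have $b'>\sigma'$ when $\sigma'$ is close enough to $\sigma$. Thus $(a',b',\sigma')$ satisfies (3.5), contradicting maximality.

Hence $a=0$ or $b=\sigma$. By (3.3) and (3.5), $\varphi(F(aw_1+bw_2))\le-\varepsilon$, which contradicts (2.5).

*Step 3. A family of endpoints, and case* (c). Now let $d$ be arbitrary, and fix $k^0\in\operatorname{ri}K$. Apply Lemma 2.2(i) to $\operatorname{cl}K$ with $k=0$, $e=\varepsilon k^0$ and $\mu=-\varepsilon$. We obtain

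$$k_\varepsilon\in\varepsilon k^0+\operatorname{cl}K,\qquad|k_\varepsilon|=O(\varepsilon),\qquad\varphi(k_\varepsilon)\le-\varepsilon .$$

Restrict $\varepsilon$ to a sequence tending to zero along which $k_\varepsilon/\varepsilon$ converges. The limit lies in $k^0+\operatorname{cl}K\subset\operatorname{ri}K$, so it is relatively interior to a $d$-dimensional simplex contained in $K$.

Lift the vertices of this simplex through $A$ to the cone generated by $V$, interpolate affinely, and rescale by $\varepsilon$. For a fixed $c>0$ and small $\varepsilon$, this gives affine mappings

$$v_\varepsilon\colon Q_\varepsilon:=L\cap B(k_\varepsilon,c\varepsilon)\to V,\qquad Av_\varepsilon(k)=k .$$

They have uniformly bounded Lipschitz constants and values of size $O(\varepsilon)$. Put $R_\varepsilon:=R\circ v_\varepsilon$. This mapping is continuous, and

$$\sup_{Q_\varepsilon}|R_\varepsilon|=o(\varepsilon),\qquad\varphi(k+R_\varepsilon(k))\ge0\quad\text{for all }k\in Q_\varepsilon. \tag{3.6}$$

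If $\varphi$ is Lipschitzian, then $\varphi(k_\varepsilon+R_\varepsilon(k_\varepsilon))\le-\varepsilon+o(\varepsilon)$, contradicting (3.6).

*Step 4. Case* (d). Put $\eta:=1/(2\kappa\sqrt n)$. By (2.8), (H$_\beta$) and Young's inequality, for small $\varepsilon$ and $k,k'\in Q_\varepsilon$,

$$|R_\varepsilon(k)-R_\varepsilon(k')|\le o(1)|k-k'|+C\varepsilon|k-k'|^\beta\le\eta|k-k'|+C\varepsilon^{1/(1-\beta)}.$$

Define $e\colon Q_\varepsilon\to\mathbb R^n$ coordinatewise by

$$e^i(k):=\min_{k'\in Q_\varepsilon}\big[R_\varepsilon^i(k')+\eta|k-k'|\big].$$

Then $e$ has Lipschitz constant at most $1/(2\kappa)$, and $|e-R_\varepsilon|\le C\varepsilon^{1/(1-\beta)}$. In particular, $\sup|e|=o(\varepsilon)$.

Lemma 2.2(ii) for $L$, applied at $k_\varepsilon$, gives $k\in Q_\varepsilon$ with $\varphi(k+e(k))\le-\varepsilon$. Therefore

$$\varphi(k+R_\varepsilon(k))\le-\varepsilon+C\varepsilon^{\alpha/(1-\beta)}.$$

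Since $\alpha>1-\beta$, this contradicts (3.6) for small $\varepsilon$.

*Step 5. The case $d\ge n-1$.* If $d=n$, the mapping $k\mapsto k_\varepsilon-R_\varepsilon(k)$ sends $Q_\varepsilon$ into itself for small $\varepsilon$. A Brouwer fixed point contradicts (3.6).

Let $d=n-1$, and let $\nu$ be a unit normal to $L$. Starting from $k_\varepsilon$, apply Lemma 2.2(i) for $L$ successively to the vectors $e=s\nu$, as $s$ runs through a grid from $0$ to $\varepsilon$ and through a grid from $0$ to $-\varepsilon$. Linear interpolation gives curves with Lipschitz constant at most $\kappa$. As the mesh tends to zero, the Arzelà–Ascoli theorem and lower semicontinuity give a $\kappa$-Lipschitz curve $\Gamma\colon[-\varepsilon,\varepsilon]\to L$ with

$$\Gamma(0)=k_\varepsilon,\qquad\varphi(\Gamma(s)+s\nu)\le-\varepsilon .$$

Write $R_\varepsilon(k)=P(k)+s(k)\nu$ with $P(k)\in L$. By (3.6), the continuous mapping $k\mapsto\Gamma(s(k))-P(k)$ sends $Q_\varepsilon$ into itself for small $\varepsilon$. At a fixed point,

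$$k+R_\varepsilon(k)=\Gamma(s(k))+s(k)\nu,$$

which again contradicts (3.6). □

We call the system *analytic* if $U$ is semianalytic and each $f(t,\cdot,\cdot)$ is real-analytic on a neighborhood of $\{\bar\xi(t)\}\times U$. No rank condition is imposed on $\partial f/\partial u$.

**Corollary 3.2** *Let an optimal process for (P) satisfy* (C). *Then the maximum principle holds, for every delay and every lower semicontinuous cost, in each of the following cases:*

(i) *$n\le3$;*

(ii) *$n=4$ and the system is analytic;*

(iii) *$n=4$, $U\subset\mathbb R$, and $f_\xi$ is Lipschitzian in $u$, uniformly on each $B_t$.*

**Proof.** For $n\le4$, Theorem 3.1(a) covers all cases except $n=4$, $d=2$. It remains to verify (BV) in (ii) and (iii). In both cases $f_\xi$ is Lipschitzian in $u$, after shrinking $B_t$ if necessary. So it suffices to show that the continuous arc $s\mapsto u_t(sw)$ has finite length near $0$.

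In (iii) this arc is real-valued and either constant or one-to-one, hence monotone. In (ii) its graph over $[0,1]$ is compact and semianalytic, so its coordinates are globally subanalytic functions of one variable. Every such function is piecewise monotone with finitely many pieces, by the monotonicity theorem [3, Section 4]. □

In the same dimensions, the superdifferential form of [8] extends to arbitrary closed endpoint constraints. Recall that $x^*$ is a *Fréchet supergradient* of $\varphi_0$ at $\bar x$ if

$$\varphi_0(x)\le\varphi_0(\bar x)+\langle x^*,x-\bar x\rangle+o(|x-\bar x|).$$

**Corollary 3.3** *Let a process minimize a real-valued cost $\varphi_0(x(t_1))$ subject to* (1.2), (1.3) *and $x(t_1)\in\Omega$, where $\Omega$ is closed. Assume* (C) *and one of the conditions of Corollary* 3.2. *Then for every Fréchet supergradient $x^*$ of $\varphi_0$ at $\bar x$ there are $\lambda\ge0$ and $\nu\in N(\bar x;\Omega)$, not both zero, such that* (2.1)–(2.3) *hold with $p(t_1)=-\lambda x^*-\nu$.*

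**Proof.** By [9, Proposition 8.5], $\varphi_0$ has a $C^1$ majorant $\psi$ near $\bar x$ with $\psi(\bar x)=\varphi_0(\bar x)$ and $\nabla\psi(\bar x)=x^*$. Let $\varphi$ equal $\psi$ on the intersection of $\Omega$ with a small closed ball about $\bar x$, and $+\infty$ elsewhere. The process is optimal for $\varphi$.

The change of variables $(x,\mu)\mapsto(x,\mu-\psi(x))$ locally carries $\operatorname{epi}\varphi$ onto $\Omega\times[0,\infty)$. Hence the normals in (2.4) have the form $(\lambda x^*+\nu,-\lambda)$ with $\lambda\ge0$ and $\nu\in N(\bar x;\Omega)$. Apply Corollary 3.2. □

## 4 Sharpness of the Dimensions and Exponents

In all examples $h=1$, $T=\{0,1\}$, $x_0=0$ and $\bar x(t)\equiv0$. The dynamics do not involve the delayed state, so the examples belong to (P) for every delay.

In the two main examples we first construct a closed set $\Omega$ that contains no endpoint with positive first coordinate. We then turn it into a continuous cost by the following lemma.

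**Lemma 4.1** *Let $\Omega\subset\mathbb R^n$ be closed with $0\in\Omega$. Let $\psi\colon[0,\infty)\to[0,\infty)$ be continuous and nondecreasing with $\psi(0)=0$, and put*

$$\varphi(x):=-\langle e_1,x\rangle+\psi(\operatorname{dist}(x;\Omega)). \tag{4.1}$$

*If $(x^*,-\lambda)\in N(0;\operatorname{epi}\varphi)$, then $x^*+\lambda e_1\in N(0;\Omega)$.*

**Proof.** Let $(x^*,-\lambda)$ be a Fréchet normal at $(x,\mu)\in\operatorname{epi}\varphi$, and let $\pi$ be a nearest point of $\Omega$ to $x$. For every $\pi'\in\Omega$ we have $\operatorname{dist}(x+\pi'-\pi;\Omega)\le|x-\pi|$. Thus

$$\big(x+\pi'-\pi,\ \mu-\langle e_1,\pi'-\pi\rangle\big)\in\operatorname{epi}\varphi .$$

It follows that $x^*+\lambda e_1\in\widehat N(\pi;\Omega)$. Since $\pi\to0$ as $x\to0$, the assertion follows by passing to the limit. □

We identify $\mathbb C$ with $\mathbb R^2$ and put $\|\zeta\|_1:=|\operatorname{Re}\zeta|+|\operatorname{Im}\zeta|$. This norm is the maximum of the four real-linear forms

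$$l(\zeta)=\sigma_1\operatorname{Re}\zeta+\sigma_2\operatorname{Im}\zeta,\qquad\sigma_1,\sigma_2\in\{-1,1\}. \tag{4.2}$$

For $q>1$, consider the system with state $x=(s,z,w)\in\mathbb R\times\mathbb C\times\mathbb C=\mathbb R^5$, control set $U=\{u\in\mathbb C\mid|u|\le1\}$, and

$$f(0,x,u)=(\operatorname{Re}u,\ \operatorname{Im}u,\ 0),\qquad f(1,x,u)=(0,\ |u|^{q-1}u-z,\ su). \tag{4.3}$$

It is polynomial when $q$ is an odd integer.

**Theorem 4.2** *Let $\alpha,\beta>0$ satisfy $\alpha+\beta\le1$, and put $q:=1/\beta$. The zero process of* (4.3) *has rank $3$ and satisfies* (C) *and* (H$_\beta$). *There is a locally $\alpha$-Hölder cost for which this process is optimal and the maximum principle fails.*

*The cost is semialgebraic if $\alpha$ and $\beta$ are rational. If $\alpha+\beta<1$, the principle fails even with the Clarke normal cone in* (2.4).

**Proof.** *Step 1. The system.* The mapping $u\mapsto|u|^{q-1}u$ is a homeomorphism of $U$ onto itself, and its inverse $z\mapsto|z|^{\beta-1}z$ is $\beta$-Hölder. The state Jacobians in (4.3) are affine in $u$. This gives (C) and (H$_\beta$).

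The endpoints are

$$(s,\ |u|^{q-1}u,\ su),\qquad|s|\le1,\quad|u|\le1. \tag{4.4}$$

The linearized system (2.6) gives

$$K=\mathbb R\times\mathbb C\times\{0\},\qquad K^*=\{0\}\times\{0\}\times\mathbb C. \tag{4.5}$$

*Step 2. The cost.* Put $a:=1/\alpha$ and $b:=1+\beta/\alpha$. Then $1<b\le a$, with $b=a$ exactly when $\alpha+\beta=1$. Define

$$\Sigma:=\big\{(Z,W)\in\mathbb C^2\ \big|\ |Z|=1,\ \|W\overline Z-1\|_1\ge\tfrac14\big\}.$$

Thus $\Sigma$ is the product of a circle and a plane, with a tube about the circle $W=Z$ removed. Let

$$\Omega:=\{(s,0,w)\mid s\le0,\ w\in\mathbb C\}\ \cup\ \{(s,s^aZ,s^bW)\mid s>0,\ (Z,W)\in\Sigma\}.$$

The set $\Omega$ is closed. It is invariant under the dilations $\Lambda_r(s,z,w):=(rs,r^az,r^bw)$, $r>0$.

An endpoint (4.4) with $s>0$ equals $\Lambda_sP(\zeta)$, where

$$P(\zeta):=(1,|\zeta|^{q-1}\zeta,\zeta),\qquad\zeta=s^{-\beta/\alpha}u .$$

No point $P(\zeta)$ belongs to $\Omega$: membership would force $|\zeta|=1$, and then $W\overline Z=1$. Points of $\Omega$ with first coordinate at most $2$ have $|z|\le2^a$, so $\operatorname{dist}(P(\zeta);\Omega)\ge1$ for large $|\zeta|$. Consequently

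$$c_0:=\inf_{\zeta\in\mathbb C}\operatorname{dist}(P(\zeta);\Omega)>0 .$$

For $0<s\le1$ we have $|\Lambda_sv|\ge s^a|v|$ for all $v$. Hence every endpoint with $s>0$ is at distance at least $c_0s^a$ from $\Omega$. Define

$$\varphi(x):=-s+\big(\operatorname{dist}(x;\Omega)/c_0\big)^\alpha .$$

This function is locally $\alpha$-Hölder, vanishes at $0$, and is nonnegative at all endpoints. So the zero process is optimal. For rational exponents, both $\Omega$ and $\varphi$ are semialgebraic.

*Step 3. Normals to $\Sigma$.* We claim that every $(Z^*,W^*)\in\widehat N((Z,W);\Sigma)$ satisfies

$$|W^*|\le2|Z^*|,\qquad|\langle W^*,W\rangle|\le\tfrac52|Z^*|. \tag{4.6}$$

Put $\zeta:=W\overline Z$. If $\|\zeta-1\|_1>1/4$, then $W$ can be varied freely, so $W^*=0$.

Otherwise choose a form (4.2) with $l(\zeta-1)=\|\zeta-1\|_1=1/4$. Since $l(i)=\sigma_2$ and $|l(i(\zeta-1))|\le1/4$, we have $\sigma_2\,l(i\zeta)\ge3/4$. For any $W'$ with $|W'|=1$, consider

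$$Z(r):=Z\exp(-2i\sigma_2r),\qquad W(r):=W+rW'.$$

Then

$$\frac{d}{dr}\Big|_{r=0}l\big(W(r)\overline{Z(r)}-1\big)=l(W'\overline Z)+2\sigma_2\,l(i\zeta)\ge-\sqrt2+\tfrac32>0 .$$

The curve therefore stays in $\Sigma$ for small $r\ge0$, which gives $\langle W^*,W'\rangle\le2|Z^*|$. Since $W'$ is arbitrary and $|W|\le5/4$, (4.6) follows.

*Step 4. Normals to $\Omega$.* Let $(s^*,z^*,w^*)$ be a Fréchet normal at $(s,s^aZ,s^bW)\in\Omega$ with $s>0$. Varying $(Z,W)$ in $\Sigma$ shows that $(Z^*,W^*):=(s^az^*,s^bw^*)$ is a Fréchet normal to $\Sigma$. Varying $s$ gives

$$ss^*+a\langle Z^*,Z\rangle+b\langle W^*,W\rangle=0 .$$

By (4.6),

$$|s^*|\le\big(a+\tfrac52b\big)s^{a-1}|z^*|,\qquad|w^*|\le2s^{a-b}|z^*|. \tag{4.7}$$

At a point $(s,0,w)$ with $s\le0$, every Fréchet normal has $w^*=0$. It also has $s^*=0$. This is clear for $s<0$. For $s=0$, the set $\Omega$ contains $(-r,0,w)$ and at least one of the points $(r,\pm r^a,w)$ for each $r>0$. Since $a>1$, both $e_1$ and $-e_1$ are tangent directions, so again $s^*=0$.

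Passing to the limit at the origin, we obtain

$$N(0;\Omega)\subset\{(0,z^*,w^*)\mid|w^*|\le c|z^*|\}, \tag{4.8}$$

with $c=2$ if $\alpha+\beta=1$ and $c=0$ if $\alpha+\beta<1$.

*Step 5. Absence of multipliers.* Suppose that $(x^*,-\lambda)\in N(0;\operatorname{epi}\varphi)$ satisfies (2.1)–(2.3). By (2.7) and (4.5), $x^*=(0,0,w^*)$. By Lemma 4.1, the vector $(\lambda,0,w^*)$ belongs to the right-hand side of (4.8). Hence $\lambda=0$ and $w^*=0$, so the maximum principle fails.

If $c=0$, the right-hand side of (4.8) is a linear subspace. The same restriction on $x^*+\lambda e_1$ then holds on the closed convex hull of $N(0;\operatorname{epi}\varphi)$. This proves the assertion about Clarke normals. □

Consider the cubic system, $q=3$. By Theorem 3.1, its zero process satisfies the maximum principle whenever it is optimal for a Hölder cost with exponent greater than $2/3$. By Theorem 4.2, the exponent $2/3$ itself is not enough.

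The zero process also minimizes the linear cost $-s$ under the constraint $x(2)\in\Omega$. Hence (4.5) and (4.8) show that Corollary 3.3 does not extend to analytic systems in dimension five.

For $q=3$ and $\alpha=1/2$ we also obtain a semialgebraic counterpart in $\mathbb R^5$ of the example in [1]. The set of endpoints (4.4) with $s\ge0$ has the Boltyanskii cone $[0,\infty)\times\mathbb C\times\{0\}$ at the origin. The Clarke tangent cone to $\Omega$ there contains $\mathbb R\times\{0\}\times\mathbb C$. These cones share the vector $e_1$ and their difference is $\mathbb R^5$, yet the two sets meet only at $0$.

We next show that some regularity in the control is needed in dimension four. As a statement about sets, this phenomenon is known from [1]. Here one of the sets must also be the reachable set of a discrete system that is smooth in the state. To arrange this we use corrugations normalized by the Bessel function, a device from convex integration; see [2].

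**Theorem 4.3** *There is a problem (P) with $n=4$, $U=[-1,1]$ and a continuous cost whose zero process is optimal, has rank $2$, satisfies* (C), *and violates the maximum principle, even with the Clarke normal cone in* (2.4). *The dynamics are infinitely differentiable in the state, and all state derivatives are jointly continuous in the state and the control.*

**Proof.** Choose a positive zero $j_0$ of the Bessel function of order zero, so that

$$\int_0^{2\pi}\exp(ij_0\cos a)\,da=0 .$$

Let $\chi$ be a smooth real function with compact support in $(-1,1)$, equal to $1$ on $[-1/2,1/2]$. Put $N_k:=2^{k^2}$. For $s>0$ and $u\in\mathbb R$, define

$$\theta(s,u):=j_0\sum_{k\ge0}\chi(1/s-k)\cos(N_ku),\qquad g(s,u):=\frac1s\int_0^u\exp(i\theta(s,v))\,dv .$$

Put $g(s,u):=0$ for $s\le0$.

We claim that $g$ and all its $s$-derivatives tend to zero faster than any power of $s$ as $s\downarrow0$, uniformly for $|u|\le2$. If $k\le1/s\le k+1$, only the terms with indices $k$ and $k+1$ occur in $\theta$, and at least one of their cutoffs equals $1$. Hence

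$$s^{-1}\exp(i\theta(s,v))=G(s,N_kv,N_{k+1}v),$$

where $G(s,\cdot,\cdot)$ is $2\pi$-periodic in both variables and has mean zero. Each derivative $\partial_s^jG(s,\cdot,\cdot)$ also has mean zero, and its $C^1$ norm is $O((k+1)^{2j+1})$.

For any doubly $2\pi$-periodic $C^1$ function $\Gamma$ with mean zero and any $|u|\le2$,

$$\Big|\int_0^u\Gamma(N_kv,N_{k+1}v)\,dv\Big|\le C\|\Gamma\|_{C^1}\Big(\frac{N_k}{N_{k+1}}+\frac1{N_k}\Big).$$

Indeed, freezing the first variable on each period of the second replaces $\Gamma$ by its average in the second variable, with an error bounded by the first term. That average integrates to zero over each full period of the first variable, which leaves the second term. The right-hand side is $O(2^{-k})\|\Gamma\|_{C^1}$, and the claim follows.

Take the state $x=(s,z,w)\in\mathbb R\times\mathbb R\times\mathbb C$ and

$$f(0,x,u):=(u,0,0),\qquad f(1,x,u):=(0,u,g(s,u)).$$

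By the claim, these dynamics have the stated regularity. The zero process satisfies (C), and $K=\mathbb R^2\times\{0\}$. The endpoints are $(s,u,g(s,u))$ with $|s|,|u|\le1$.

For $s>0$ put

$$\zeta(x):=(w-g(s,z))\exp(-i\theta(s,z)),\qquad\rho(s):=\exp(-s^{-3}).$$

Let $\Omega$ be the complement of the open set $\{x\mid s>0,\ \|\zeta(x)\|_1<\rho(s)\}$. It contains no endpoint with $s>0$.

We compute the normals to $\Omega$ near the origin. At a boundary point with $s>0$, choose a form (4.2) with $l(\zeta)=\rho(s)$. Locally, $\Omega$ contains the region $\{l(\zeta)-\rho\ge0\}$. Since $|\nabla\theta|\le C(s^{-2}+2^{(1+1/s)^2})$, both $\rho|\nabla\theta|$ and $\rho'$ tend to zero as $s\downarrow0$. At such boundary points, therefore,

$$\partial_s\zeta=o(1),\qquad\partial_z\zeta=-s^{-1}+o(1),\qquad\|\partial_w\zeta\|=1 .$$

Thus the gradient of $l(\zeta)-\rho$ equals $-\sigma_1s^{-1}e_2+O(1)$. Every Fréchet normal to $\Omega$ at the point is a multiple of this gradient.

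At points near the origin with $s\le0$, the only Fréchet normal is zero. This is because $\Omega$ contains $\{s\le0\}$ and, locally, $\{|w|>s^2\}$, so the tangent directions are dense. We conclude that

$$N(0;\Omega)\subset\mathbb Re_2. \tag{4.9}$$

Let $\psi_0(r)$ be the largest first coordinate of an endpoint within distance $r$ of $\Omega$. This function is nonnegative and nondecreasing, and by compactness it tends to zero as $r\downarrow0$. The function

$$\psi(r):=\frac1r\int_r^{2r}\psi_0(r')\,dr',\qquad\psi(0):=0,$$

is a continuous nondecreasing majorant of $\psi_0$. So the zero process is optimal for the cost (4.1).

By (2.7), Lemma 4.1 and (4.9), a basic or Clarke multiplier must satisfy both $x^*=(0,0,w^*)$ and $x^*+\lambda e_1\in\mathbb Re_2$. Hence $(x^*,\lambda)=0$. □

These results determine all the pairs of dimension and rank for which (C) is sufficient.

**Corollary 4.4** *Fix integers $n\ge1$ and $0\le d\le n$. Consider optimal processes of rank $d$ that satisfy* (C), *for problems (P) in $\mathbb R^n$ with lower semicontinuous costs.*

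(i) *The maximum principle holds for all such processes if and only if $d\le1$ or $d\ge n-1$.*

(ii) *It holds for all such processes of analytic systems if and only if $d\le2$ or $d\ge n-1$.*

**Proof.** Sufficiency follows from Theorem 3.1 and from the verification of (BV) in Corollary 3.2, which does not depend on $n$.

For necessity, start from Theorem 4.3 in (i) and from Theorem 4.2 with $q=3$ in (ii). Add state coordinates on which the cost does not depend. A constant coordinate raises $n$ by one and preserves $d$. A coordinate whose velocity is a new control in $[-1,1]$ raises both by one. Each operation preserves (C), optimality, analyticity where present, and the absence of multipliers. □

We have not decided whether Corollary 3.2(ii) holds for all $C^\infty$ systems with vector controls.

Finally, the injectivity in (C) cannot simply be omitted, even for a polynomial system in the plane with a convex cost.

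**Example 4.5** Let $n=2$, $U=\{-1\}\cup[0,1]$, $\varphi(x)=\max\{x_1,x_2\}$, and

$$f(0,x,u)=(-u(u+1),\ 0),\qquad f(1,x,u)=(-(u+1)x_1,\ -u(u+1)).$$

The control $\bar u\equiv-1$ generates the zero trajectory, along which both velocity sets are segments. It is optimal: if $u(1)=-1$, then $x_2(2)=0$, and if $u(1)\ge0$, then $x_1(2)=-u(1)x_1(1)\ge0$.

The state Jacobians vanish along this process, so (2.1)–(2.3) require $x_1^*\le0$ and $x_2^*\le0$. Every subgradient of $\varphi$ at the origin satisfies $x_1^*+x_2^*=1$. Hence the maximum principle fails for $\bar u$.
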